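# A Short Proof of the Sketching Lower Bound for Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Yossef, Jayram, Krauthgamer, and Kumar proved that a randomized sketch of an $n$-bit text needs $(n-m+1)(1-H_2(2\delta))$ bits to decide whether an $m$-bit pattern occurs in it, when the error probability is $\delta\le 1/4$ and $n\le m+\delta 2^m$. We give a short, self-contained proof of this theorem with the same constant. It rests on one observation about fair coins, used twice, and on Jensen's inequality. The same argument gives lower bounds for short patterns and for approximate pattern matching.

## 1 Introduction

A sketch of a text is a short, possibly lossy summary from which queries are answered after the text has been discarded. One of the most basic queries asks whether a given pattern occurs in the text. Bar-Yossef, Jayram, Krauthgamer, and Kumar [2] showed that, once the pattern has logarithmic length, a sketch for this query needs a constant number of bits for each position at which the pattern could occur. This holds even if each answer may be wrong with small constant probability.

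Their proof passes to deterministic algorithms by Yao's lemma and then reduces from a variant of the indexing problem. The reduction is analyzed by cutting overlapping substrings into periodic blocks. The indexing variant is then bounded using Fano's inequality and the chain rule for entropy. In this paper we give a direct proof that needs none of these steps.

**Results.** Let $n$ be the length of the text, $m\le n$ the length of the pattern, and $0<\delta\le1/4$ the error probability. Our main contribution is a simpler proof of the main theorem of [2]: if $n\le m+\delta2^m$, then the sketch has at least $(n-m+1)(1-H_2(2\delta))$ bits (Theorem 1).

The argument also covers the other two settings for which [2] gives lower bounds. Padding the text yields the bound $\min\{n-m+1,\delta2^m\}(1-H_2(2\delta))$ for all $m\le n$ (Theorem 2). For fixed $\delta$ and $n\ge m+2^m$ this is $\Omega(2^m)$, which is optimal; Theorem 2 of [2] gives $\Omega(2^{m/3})$. For approximate matching with distance threshold $\varepsilon m$, where $0<\varepsilon<1/2$ and $n\le\delta2^{(1-H_2(\varepsilon))m}$, we obtain the bound $\lfloor n/m\rfloor(1-H_2(2\delta))$ (Theorem 3).

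**Techniques.** Take a random text, and guess each bit by asking whether the preceding $m-1$ bits, followed by a 1, occur in the text. With the true sketch, most guesses are right. Now replace the true sketch by a *fixed* string. Each guess then depends only on earlier bits of the text, so the guesses are right or wrong like independent coin tosses. The best of $2^s$ such guessers can do well only if $s$ is large.

The same fact about coins controls accidental occurrences of the pattern. Comparing two substrings at distance $d$ amounts to guessing each bit by copying the bit $d$ places earlier. Thus overlapping substrings need no separate treatment.

**Related work.** The proof in [2] is the only earlier proof of Theorem 1 that we know. We take from it the hard instances, and the division of the error into $\delta$ for the algorithm and $\delta$ for accidental occurrences. Our contribution is the shorter analysis of these instances.

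The indexing variant of [2] is a form of what is now called augmented indexing, or serial encoding [1, 7, 8]. Steps 1 and 3 of our proof amount to an elementary proof of its known lower bound in the case at hand, and their ingredients are standard. Summing over all messages is the familiar counting approach to ordinary indexing [10, Section 2.4]. Step 3 is the usual exponential-moment bound on an expected maximum [3, Section 2.5], which Rakhlin, Sridharan, and Tewari [9] apply to finite classes of sequential predictors. Feldman and Xiao [5] relate online prediction to one-way communication through a reduction from augmented indexing.

Chikhi et al. [4] prove a linear lower bound for error-free representations of the fixed-length substrings of a text, by counting texts without repeats. Golovnev et al. [6] study pattern matching under two-way communication.

## 2 Preliminaries

### 2.1 Communication complexity

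We use the public-coin one-way model of [2]. Alice holds $x$, Bob holds $y$, and both see a random string $R$ that is independent of their inputs. A *sketching algorithm of size $s$* is a pair of functions $A,B$. Alice sends the sketch $A(x,R)\in\{0,1\}^s$. On receiving $\sigma\in\{0,1\}^s$, Bob outputs the bit $B(\sigma,y,R)$. If $B$ is undefined on some arguments, we extend it arbitrarily. The algorithm has *error $\delta$* if, on every valid input $(x,y)$, its output is wrong with probability at most $\delta$.

We assume $0<\delta\le1/4$. This is implicit in [2], where $\delta$ is a small constant and Fano's inequality is applied with error $2\delta$. Some such restriction is necessary: at $\delta=1/2$, Bob can toss a coin and needs no sketch.

### 2.2 Pattern matching and approximate pattern matching

Let $1\le m\le n$. Alice's input is a text $x\in\{0,1\}^n$ and Bob's is a pattern $y\in\{0,1\}^m$. A *window* is a substring of $x$ of length $m$. The function $\mathrm{PM}_{n,m}(x,y)$ is 1 if some window equals $y$, and 0 otherwise. In the promise problem $\mathrm{APM}_{n,m,\varepsilon}$, the answer is 1 if some window equals $y$, and 0 if every window is at Hamming distance at least $\varepsilon m$ from $y$.

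**Notation.** We write $[i,j]$ for $\{i,\dots,j\}$, $x[i,j]$ for $x_i\cdots x_j$, $\circ$ for concatenation, and $\oplus$ for bitwise addition modulo 2. The number of heads in $t$ fair coin tosses has distribution $\mathrm{Bin}(t,1/2)$. Finally, $H_2(p)=-p\log_2p-(1-p)\log_2(1-p)$.

## 3 Exact pattern matching

### 3.1 Upper bounds

For comparison, we recall the upper bounds in [2, Section 3.1]. Alice can send the whole text, using $n$ bits, or the set of its windows, using $2^m$ bits. When $m\le n-\log_2 n$, hashing gives a randomized sketch of size $O(n-m)$. Our lower bounds do not use these facts.

### 3.2 Lower bounds

**Theorem 1** ([2, Theorem 1]). *Let $0<\delta\le1/4$ and $m\le n\le m+\delta2^m$. Every $\delta$-error sketching algorithm for $\mathrm{PM}_{n,m}$ has size*
$$s\ge(n-m+1)\,(1-H_2(2\delta)).$$

*Proof.* Put $t=n-m+1$ and $p=2\delta$. Let $X\in\{0,1\}^n$ be uniform and independent of $R$, and let $S=A(X,R)$ be its sketch. We use the following observation twice.

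> $(*)$ Suppose that, for each $j$ in some set of positions, $G_j$ is a bit determined by $R,X_1,\dots,X_{j-1}$. Then the bits $X_j\oplus G_j$ are independent and uniform.

Indeed, fixing $R,X_1,\dots,X_{j-1}$ fixes $G_j$ and all the earlier bits $X_i\oplus G_i$, and leaves $X_j$ uniform.

For $j\in[m,n]$, let $W_j=X[j-m+1,j]$, and let $Y_j$ be $W_j$ with its last bit set to 1. We regard Bob's answer on the pattern $Y_j$ as a guess for $X_j$. For each $\sigma\in\{0,1\}^s$, the number of wrong guesses is
$$Z_\sigma=\bigl|\{\,j\in[m,n]: B(\sigma,Y_j,R)\ne X_j\,\}\bigr|.$$

*Step 1: a fixed sketch guesses at random.* The pattern $Y_j$ depends only on $X_1,\dots,X_{j-1}$. So by $(*)$,
$$Z_\sigma\sim\mathrm{Bin}(t,1/2)\quad\text{for every fixed }\sigma. \tag{1}$$

*Step 2: the true sketch guesses well.* The sum of two windows at distance $d\ge1$ consists of $m$ bits of the form $X_k\oplus X_{k-d}$, for consecutive values of $k$. By $(*)$ it is uniform in $\{0,1\}^m$.

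Fix $j$. If $X_j=1$, then $Y_j=W_j$ occurs in $X$. If $X_j=0$ and $Y_j$ occurs in $X$, then $W_i\oplus W_j=0^{m-1}1$ for one of the $n-m$ indices $i\ne j$. Hence
$$\Pr[\mathrm{PM}_{n,m}(X,Y_j)\ne X_j]\le(n-m)2^{-m}\le\delta.$$
Since $(X,Y_j)$ is independent of $R$, Bob's answer $B(S,Y_j,R)$ differs from $\mathrm{PM}_{n,m}(X,Y_j)$ with probability at most $\delta$. So it differs from $X_j$ with probability at most $2\delta=p$, and summing over $j$ gives
$$\mathbb E[Z_S]\le pt. \tag{2}$$

*Step 3: there must be many sketches.* Let $\lambda=p/(1-p)\in(0,1]$, so that $z\mapsto\lambda^z$ is positive, nonincreasing, and convex. Then
$$\lambda^{pt}\;\le\;\mathbb E\bigl[\lambda^{Z_S}\bigr]\;\le\;\sum_{\sigma}\mathbb E\bigl[\lambda^{Z_\sigma}\bigr]\;=\;2^s\Bigl(\frac{1+\lambda}{2}\Bigr)^{t}.$$
The first inequality follows from (2) and Jensen's inequality. The second holds because $S$ is always one of the strings $\sigma$. The equality follows from (1). Since $1+\lambda=1/(1-p)$, this rearranges to
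$$2^s\ge\bigl(2\,p^p(1-p)^{1-p}\bigr)^t=2^{t(1-H_2(p))}.\qquad\square$$

Every pattern in this proof ends in a 1. This lets us handle short patterns by padding.

**Theorem 2.** *Let $0<\delta\le1/4$ and $m\le n$. Every $\delta$-error sketching algorithm for $\mathrm{PM}_{n,m}$ has size*
$$s\ge\min\{n-m+1,\ \delta2^m\}\,(1-H_2(2\delta)).$$

*Proof.* Let $n'=\min\{n,\ m+\lfloor\delta2^m\rfloor\}$. Given a text of length $n'$, Alice appends $n-n'$ zeros and sketches the result. Appending zeros creates no occurrence of a pattern that ends in a 1. We therefore have an algorithm of size $s$ for $\mathrm{PM}_{n',m}$ with error $\delta$ on all such patterns, which is all that the proof of Theorem 1 uses. It remains to note that $n'\le m+\delta2^m$ and $n'-m+1\ge\min\{n-m+1,\delta2^m\}$. $\square$

In particular, for fixed $0<\delta\le1/4$ and $m\le n/2$, the optimal sketch size is $\Theta(\min\{n,2^m\})$.

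## 4 Approximate pattern matching

Step 3 uses only (1), (2), and $0<p\le1/2$. We apply it once more to obtain a version of the $\Omega(n/m)$ bound of [2, Theorem 3] with explicit constants. As in [2], each block of the text encodes one bit. We choose the blocks at random, in place of the code with distant prefixes and suffixes used there.

**Theorem 3.** *Let $0<\delta\le1/4$, $0<\varepsilon<1/2$, and $m\le n\le\delta2^{(1-H_2(\varepsilon))m}$. Every $\delta$-error sketching algorithm for $\mathrm{APM}_{n,m,\varepsilon}$ has size*
$$s\ge\lfloor n/m\rfloor\,(1-H_2(2\delta)).$$

*Proof.* Put $t=\lfloor n/m\rfloor$ and $p=2\delta$. Choose $X\in\{0,1\}^t$ and strings $U_j^0,U_j^1\in\{0,1\}^m$, for $j\in[1,t]$, uniformly and independently of each other and of $R$. The text is
$$T=U_1^{X_1}\circ\cdots\circ U_t^{X_t}\circ0^{\,n-tm},$$
and $S=A(T,R)$. Let $Z_\sigma$ count the indices $j$ with $B(\sigma,U_j^1,R)\ne X_j$. For fixed $\sigma$ these guesses are jointly independent of $X$, so (1) holds.

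If $X_j=1$, then $U_j^1$ occurs in $T$. Conditioned on $X_j=0$, the pattern $U_j^1$ is uniform and independent of $T$, so its distance $D$ from any given window is $\mathrm{Bin}(m,1/2)$. Markov's inequality for $\mu^D$, with $\mu=\varepsilon/(1-\varepsilon)$, gives
$$\Pr[D\le\varepsilon m]\le\mu^{-\varepsilon m}\Bigl(\frac{1+\mu}{2}\Bigr)^m=2^{-(1-H_2(\varepsilon))m}.$$
There are at most $n$ windows. So, except with probability at most $\delta$, the pair $(T,U_j^1)$ satisfies the promise and has answer $X_j$. Adding the error of the algorithm and summing over $j$ gives (2). Step 3 now yields $s\ge t(1-H_2(p))$. $\square$

## References

1. A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. In *Proceedings of the 31st ACM Symposium on Theory of Computing*, 1999. arXiv:quant-ph/9804043.
2. Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. The sketching complexity of pattern matching. In *Proceedings of APPROX-RANDOM*, volume 3122 of *Lecture Notes in Computer Science*. Springer, 2004.
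3. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
4. R. Chikhi, A. Limasset, S. Jackman, J. T. Simpson, and P. Medvedev. On the representation of de Bruijn graphs. arXiv:1401.5383, 2014.
5. V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. arXiv:1402.6278, 2014.
6. A. Golovnev, M. Göös, D. Reichman, and I. Shinkar. String matching: Communication, circuits, and learning. arXiv:1709.02034, 2017.
7. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.
8. A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 1999.
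9. A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.
10. T. Roughgarden. Communication complexity (for algorithm designers). arXiv:1509.06257, 2015.
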